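\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ex}{\mathit{exp}}
\newcommand{\ca}{\circledast}
\newcommand{\ueq}{=^{?}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\AG}{\mathit{AG}}

\title{Unification modulo a partial theory of exponentiation\\
with one Abelian group operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partial theory of exponentiation of Kapur, Marshall and Narendran has
two multiplication operators, one for bases and one for exponents. They
showed that unification is decidable when both operators are free and
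undecidable when both are Abelian group operators. They left open the two
cases of a single group, and we settle both. If the base operator is free,
the exponents may obey any nontrivial equational theory $T$ over a
signature of their own: unification with free function symbols is decidable
exactly when it is decidable for $T$. For Abelian group exponents it is
NP-complete. If instead the bases form an Abelian group, unification is
undecidable whenever repeated multiplication by an exponent is not
eventually periodic, and in particular when the exponent operator is free.
This holds for a single matching equation without free constants. With a
free exponent operator, decidability returns if the base group satisfies a
law $X^n=1$ with $n\ge2$.
\end{abstract}

\section{Introduction}

Symbolic protocol analyzers handle the algebra of cryptographic operations
by unification modulo an equational theory. For exponentiation the full
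theory has an undecidable unification problem, so tools use fragments of it
or give up termination; see \cite{GSB} for a recent account. It is
therefore useful to know which algebraic laws can be kept together.

Kapur, Marshall and Narendran \cite{KMN} studied the theory $E$ with the
axioms
\begin{align*}
\ex(g(X),Y) &= g(X\ca Y),\\
\ex(X*Y,Z) &= \ex(X,Z)*\ex(Y,Z).
\end{align*}
The operator $*$ multiplies bases, $\ca$ multiplies exponents, and $g$
raises a fixed base to a power. They proved that $E$-unification is
decidable. They also proved undecidability, with free constants, for an
extension $\mathcal E_1$ in which both multiplications are Abelian group
operators. In closing they raised the case where just one of them is.

Our positive result concerns a free operator $*$. Let $T$ be a nontrivial
equational theory whose signature contains $\ca$ and none of $\ex,g,*$. We
show that general unification, that is, unification with additional free
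function symbols, is decidable modulo $E\cup T$ if and only if it is
decidable modulo $T$ (Theorem~\ref{transfer}). The decidability theorem of
\cite{KMN} follows by taking $T$ empty. When $T$ is the theory of Abelian
groups, the problem is NP-complete (Theorem~\ref{np}).

Our negative result is that the group axioms for $*$ already cause
undecidability, with no axiom at all for $\ca$. More generally, any $T$ may
be added for which the terms $X$, $X\ca Y$, $(X\ca Y)\ca Y,\dots$ remain
distinct. The reduction needs one equation, with a ground right side and no
free constants (Theorem~\ref{undec}). It applies to $\mathcal E_1$, so it
also strengthens the undecidability theorem of \cite{KMN}. The result does
not extend to groups with a law $X^n=1$, such as exclusive-or: for these,
with $\ca$ free, general unification is decidable (Theorem~\ref{torsion}).

The closest positive results are due to Erbatur, Marshall, Kapur and
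Narendran \cite{EMKN}, who treat distributive exponentiation with a
commutative or associative-commutative $\ca$. Their idea of calling a
unification algorithm for the exponents was developed into hierarchical
combination \cite{EKMNR}. That method assumes that no term equals a proper
subterm of itself, which excludes groups. Our NP bound builds on the
algorithms for one-sided distributivity in \cite{TA,MMN}. Our
undecidability proof uses Dong's encoding of arithmetic by divisibility of
sums of monomials \cite{Dong}.

Section~\ref{rules} gives inference rules and a model of $E\cup T$.
Section~\ref{algo} bounds the use of the rules and obtains the algorithm.
Section~\ref{secnp} treats a group of exponents, and
Sections~\ref{secundec} and~\ref{sectorsion} treat a group of bases. The
last section gives an extension and a summary of the known cases.

\section{Inference Rules}\label{rules}

Throughout, $T$ is an equational theory over a finite signature $\Delta$
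that contains $\ca$ and none of $\ex,g,*$. We assume that $T$ is
\emph{nontrivial}: it does not prove $X=Y$. If $1\in\Delta$ and $T$ proves
$X\ca1=X$, we also allow the optional law
\[
\ex(X,1)=X, \tag{Unit}
\]
which is part of $\mathcal E_1$. We write $E_T$ for $E\cup T$, with or
without (Unit). All results on $E_T$ hold for both choices.

A problem $S$ is a finite set of equations. Its free function symbols lie
in a finite set $\Omega$, which we may assume contains a constant. By
naming subterms and eliminating equations between variables, we make $S$
\emph{flat}: every equation has the form $X\ueq f(Y_1,\dots,Y_r)$ with
variables $X,Y_i$ and $r\ge0$. An equation $X\ueq X_1*X_2$ is a
\emph{product equation}. A unifiable problem has a solution in every model
of the theory. Conversely, a solution in the algebra of ground terms modulo
the theory is a unifier.

The algorithm of \cite{KMN} decomposes an equation between two $\ex$-terms
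argument by argument. This loses solutions once $\ca$ is commutative, since
then $\ex(g(a),b)=\ex(g(b),a)$. We expand each $\ex$-equation separately.
Let $e$ be a new free binary symbol, and label each occurrence of $\ex$
with a natural number. The rules replace one equation as follows.
\[
\begin{array}{llcl}
\text{(a)} & X\ueq\ex_{k+1}(Y,W) &\Longrightarrow&
   X\ueq X_1*X_2,\quad Y\ueq Y_1*Y_2,\\
 &&& X_1\ueq\ex_k(Y_1,W),\quad X_2\ueq\ex_k(Y_2,W)\\[3pt]
\text{(b)} & X\ueq\ex_k(Y,W) &\Longrightarrow&
   Y\ueq g(Z),\quad X\ueq g(Z\ca W)\\[3pt]
\text{(c)} & X\ueq\ex_k(Y,W) &\Longrightarrow& X\ueq e(Y,W)\\[3pt]
\text{(d)} & X\ueq\ex_k(Y,W) &\Longrightarrow& X\ueq Y,\quad W\ueq1
\end{array}
\]
The variables $X_i,Y_i,Z$ are fresh, and rule~(d) is available only under
(Unit). An \emph{expansion} of a labelled system is a system without $\ex$
derived from it. Since labels decrease, there are finitely many expansions
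up to renaming, and they can be listed. We regard an expansion as a general
$T$-unification problem in which $*,g,e$ are free.

\begin{lemma}\label{sound}
If an expansion of a labelling of $S$ is $T$-unifiable, then $S$ is
$E_T$-unifiable.
\end{lemma}
\begin{proof}
Replace $e$ by $\ex$ in the expansion and in its unifier. Equality modulo
$T$ is preserved. With $e$ read as $\ex$, the right side of each rule
implies its left side modulo $E_T$.
\end{proof}

For the converse we need a model. We first recall the usual description of
terms modulo $T$ in the presence of free symbols.

\begin{definition}\label{free}
Let $\Phi$ be a set of free symbols containing a constant. Let $A_0$ be the
set of constants in $\Phi$, let $F_k$ be the free $T$-algebra on $A_k$, and
let $A_{k+1}$ be the set of formal expressions $f(s_1,\dots,s_r)$ with
$f\in\Phi$ and $s_i\in F_k$. Since $T$ is nontrivial, we have
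$A_k\subseteq F_k\subseteq F_{k+1}$ and $A_{k+1}\cap F_k=A_k$. Put
$\F(T,\Phi)=\bigcup_k F_k$. The elements of $\bigcup_k A_k$ are its
\emph{atoms}.
\end{definition}

The algebra $\F(T,\Phi)$ is the free $T$-algebra on its atoms. A
$\Delta$-homomorphism from it to a $T$-algebra can thus be defined by
recursion on $k$, by giving its values on atoms. In particular, it has a
unique $(\Delta\cup\Phi)$-homomorphism to every model of $T$ that
interprets $\Phi$. So it is the algebra of ground
$(\Delta\cup\Phi)$-terms modulo $T$.

Let $\F=\F(T,\Omega\cup\{*,g,e\})$. An element that is not of the form
$s*t$ is a \emph{leaf}. Every element is uniquely a finite $*$-tree of
leaves. Its \emph{shape} is the underlying unlabelled binary tree. Define
$\ex(s,w)$ by replacing each leaf $\ell$ of $s$ with
\[
\ex(\ell,w)=
\begin{cases}
g(a\ca w) & \text{if $\ell=g(a)$},\\
\ell & \text{if (Unit) is present and $w=1$},\\
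e(\ell,w) & \text{otherwise}.
\end{cases}
\]
The first two cases agree where they overlap.

\begin{lemma}\label{model}
$\F$ is a model of $E_T$, and $\ex(s,w)$ has the same shape as $s$.
\end{lemma}
\begin{proof}
The operation acts leaf by leaf and takes leaves to leaves. This gives the
second axiom of $E$ and the statement on shapes. The first axiom and (Unit)
are the first two cases of the definition.
\end{proof}

\section{Unification Algorithm}\label{algo}

We show that a solution can be pruned so that rule~(a) is needed only to a
bounded depth. The pruning has to be done inside exponents and inside
arguments of other symbols too, so we define it on the whole model.

\begin{lemma}\label{complete}
Let $S$ be flat and $E_T$-unifiable, with $N$ product equations. Label
every $\ex$ in $S$ with $N$. Then some expansion is $T$-unifiable.
\end{lemma}
\begin{proof}
Let $\sigma$ solve $S$ in $\F$. Let $P$ be the set of shapes of the
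elements $\sigma X$, where $X$ is the left side of a product equation. Then
$|P|\le N$. Define a $\Delta$-homomorphism $\pi:\F\to\F$ by recursion. It
commutes with the symbols of $\Omega\cup\{g,e\}$, and
\[
\pi(s*t)=
\begin{cases}
\pi(s)*\pi(t) & \text{if the shape of $s*t$ is in $P$},\\
\pi(s) & \text{otherwise}.
\end{cases}
\]
By the choice of $P$, the assignment $\pi\sigma$ satisfies the product
equations. It satisfies the other equations without $\ex$ because $\pi$
commutes with their symbols.

Let $m(s)$ be the number of members of $P$ that occur as the subtree at
some node of the shape of $s$, the root included. We claim that for
$k\ge m(s)$ and any $w$, the equation $X\ueq\ex_k(Y,W)$ has an expansion
with a solution in $\F$ in which
\[
X=\pi(\ex(s,w)),\qquad Y=\pi(s),\qquad W=\pi(w).
\]
We use induction on the shape of $s$.

If $s$ is a leaf, apply (b), (d) or (c), according to the case that defines
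$\ex(s,w)$. The resulting equations have a solution with $X,Y,W$ equal to
$\ex(s,w),s,w$. They do not contain $*$, so $\pi$ maps this solution to a
solution.

Now let $s=s_1*s_2$. Then $\ex(s,w)=\ex(s_1,w)*\ex(s_2,w)$ has the same
shape as $s$. If this shape is not in $P$, then $\pi(s)=\pi(s_1)$ and
$\pi(\ex(s,w))=\pi(\ex(s_1,w))$, and the claim for $s_1$ applies. If the
shape is in $P$, then $\pi$ preserves both products and
$m(s_i)\le m(s)-1\le k-1$. Apply~(a), and then the claim for $s_1$ and
$s_2$.

Since $m(s)\le N$ for all $s$, the claim applies to every $\ex$-equation of
$S$. Thus $\pi\sigma$ extends to a solution in $\F$ of an expansion. This
solution is a ground $T$-unifier.
\end{proof}

\begin{center}
\fbox{\parbox{0.9\linewidth}{
\textbf{Algorithm 1} (general $E_T$-unification).
\begin{enumerate}
\item Flatten the input, and let $N$ be the number of product equations.
\item Label every $\ex$ with $N$ and list all expansions.
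\item Accept if and only if one of them is $T$-unifiable.
\end{enumerate}}}
\end{center}

\begin{theorem}\label{transfer}
Let $T$ be a nontrivial theory over a finite signature that contains $\ca$
and none of $\ex,g,*$. General $E_T$-unification is decidable if and only
if general $T$-unification is decidable.
\end{theorem}
\begin{proof}
If general $T$-unification is decidable, Algorithm~1 terminates. It is
correct by Lemmas~\ref{sound} and~\ref{complete}. Conversely, take a
general $T$-unification problem and rename its free symbols apart from
$\ex,g,*,e$. If it is $T$-unifiable, it is $E_T$-unifiable. If it is
$E_T$-unifiable, it has a solution in $\F$ and hence is $T$-unifiable.
\end{proof}

For example, general unification is decidable for associativity, for
commutativity, for their combination, for Abelian groups and for Boolean
rings \cite{BSn}. Each of these may serve as $T$.

\section{NP-completeness of unification with an Abelian group of
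exponents}\label{secnp}

In this section $T$ is the theory of Abelian groups, and \emph{$\ca$ is
written additively}, with unit $0$. Thus $\F$ is the free Abelian group on
its atoms. The \emph{support} of an element is the set of atoms with
nonzero coefficient in it. Expansions can have exponential size, so we
replace them with short certificates.

Call an element of $\F$ \emph{pure} if all its leaves have the form $g(a)$,
and \emph{rigid} otherwise. Exponentiation preserves both kinds. On a pure
element a sequence of exponents acts through its sum. On a rigid element
the sequence itself matters. We will use linear equations for the first
kind and compressed words for the second.

Exponents can cancel inside $g$, so term size does not justify an occur
check. We use a rank instead. Define $h:\F\to\mathbb N$ by recursion,
writing $\|s\|$ for the maximum of $h$ on the support of $s$ and taking
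empty maxima to be $0$:
\begin{align*}
h(s*t)&=\max(h(s),h(t)),\\
h(e(s,w))&=\max(h(s),1+\|w\|),\\
h(f(s_1,\dots,s_r))&=1+\max\nolimits_i\|s_i\|
   &&\text{for } f\in\Omega\cup\{g\},\\
h(s)&=1+\|s\| &&\text{if $s$ is not an atom}.
\end{align*}
Note that $\|s\pm t\|\le\max(\|s\|,\|t\|)$. For pure $s$, put $\kappa(s)=0$
if its leftmost leaf is $g(0)$, and $\kappa(s)=1$ otherwise. For rigid $s$,
take its leftmost leaf not of the form $g(a)$. Let $\kappa(s)$ be the
largest $j\ge0$ such that this leaf has the form
$e(\cdots e(r,w_1)\cdots,w_j)$. The \emph{rank} of $s$ is
\[
\bigl(h(s),\ \text{number of leaves of }s,\ \kappa(s)\bigr),
\]
ordered lexicographically. Write $s\sqsubset t$ if every atom in the
support of $s$ has smaller rank than $t$. This holds if $\|s\|<h(t)$, and
it also holds if $s$ has smaller rank than $t$.

\begin{lemma}\label{rank}\leavevmode
\begin{enumerate}
\item[(i)] $s_i\sqsubset f(s_1,\dots,s_r)$ for $f\in\Omega\cup\{*\}$.
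\item[(ii)] Let $s$ be rigid and $t=\ex(\cdots\ex(s,w_1)\cdots,w_r)$ with
$r\ge1$. Under (Unit), assume that all $w_i\ne0$. Then $s\sqsubset t$ and
$w_i\sqsubset t$ for all $i$.
\item[(iii)] Let $t$ be pure, with leftmost leaf $g(a)$ and $a\ne0$. Then
$a\sqsubset t$ and $\ex(t,-a)\sqsubset t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $f\in\Omega$ we have $\|s_i\|<h(f(s_1,\dots,s_r))$. A factor of a
product has no greater $h$ than the product, and has fewer leaves.

(ii) First let $t=\ex(s,w)$. Some leaf of $t$ is $e(\ell,w)$, so
$\|w\|<h(t)$. A leaf $g(a)$ of $s$ satisfies
\[
h(g(a))\le\max(1+\|a+w\|,\,1+\|w\|)\le h(t).
\]
Any other leaf $\ell$ of $s$ satisfies $h(\ell)\le h(e(\ell,w))\le h(t)$.
Hence $h(s)\le h(t)$. The shapes agree and $\kappa(t)=\kappa(s)+1$, so $s$
has smaller rank than $t$. The general case follows by iteration.

(iii) We have $\|a\|<h(t)$. Each leaf of $\ex(t,-a)$ is $g(a'-a)$ for a
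leaf $g(a')$ of $t$, so $h(\ex(t,-a))\le h(t)$. The shapes agree, and
$\kappa$ drops from $1$ to $0$.
\end{proof}

Let $S$ be flat, and let $L$ be the set of variables that occur in $S$ as
second arguments of $\ex$. For a word $\omega=W_1\cdots W_r$ of variables,
possibly empty, write
\[
X^\omega=\ex(\cdots\ex(X,W_1)\cdots,W_r),\qquad
\langle\omega\rangle=W_1+\dots+W_r .
\]
A certificate expresses each variable as a power of a \emph{sink}. Sinks
and compressed words are used in this way for one-sided distributivity in
\cite{MMN}. Condition (C5) below is a linear constant restriction in the
sense of Baader and Schulz \cite{BS}.

\begin{definition}\label{cert}
A \emph{certificate} for $S$ consists of the following data.
\begin{itemize}
\item A finite set $V$ of variables containing those of $S$, each declared
pure or rigid.
\item An idempotent map $X\mapsto\bar X$ on $V$ that preserves the two
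kinds. Its fixed points are the sinks.
\item A word $\omega_X$ for each $X\in V$. It is empty for a sink. For any
other rigid $X$ it lies in $L^*$. For any other pure $X$ it is a single new
variable $A_X\notin V$.
\item At most one \emph{definition} for each variable of $V$. A non-sink
has the definition $X=\bar X^{\omega_X}$. A pure sink has a definition
$B=g(0)$, or $B=B_1*B_2$ with pure $B_1,B_2\in V$. A rigid sink is either
undefined or has a definition $B=f(B_1,\dots,B_r)$ with
$f\in\Omega\cup\{*\}$ and $B_i\in V$.
\item A linear order on the defined variables.
\end{itemize}
These data must satisfy five conditions.
\begin{enumerate}
\item[(C1)] Every equation of $S$ whose symbol is in $\Omega$ is a
definition.
\item[(C2)] For $X\ueq g(Y)$ in $S$, the sink $\bar X$ is defined as
$g(0)$.
\item[(C3)] For $X\ueq X_1*X_2$ in $S$, the sink $\bar X$ is defined as a
product $B_1*B_2$. The equations $X_i=B_i^{\omega_X}$, $i=1,2$, are called
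\emph{links}. The $\ex$-equations $X=Y^W$ of $S$ are links too.
\item[(C4)] Every link $X=Y^\omega$ satisfies $\bar X=\bar Y$. If $X$ is
rigid, it also satisfies $\omega_X=\omega_Y\omega$.
\item[(C5)] Let $\Gamma$ be the homogeneous linear system consisting of the
group equations of $S$, the equation $Y=\langle\omega_X\rangle$ for each
$X\ueq g(Y)$ in $S$, and the equation
$\langle\omega_X\rangle=\langle\omega_Y\omega\rangle$ for each link
$X=Y^\omega$ with $X$ pure. For every defined variable $D$, there is an
integer assignment $\lambda_D$ to $V$ and the $A_X$ that solves $\Gamma$
and has these values: $\lambda_D(D)=1$; $\lambda_D(D')=0$ for every other
defined $D'$; and $\lambda_D(Y)=0$ whenever $Y$ occurs on the right side of
the definition of some $D'\le D$.
\end{enumerate}
\end{definition}

The words $\omega_X$ are given by a straight-line program, that is, an
acyclic grammar with one rule for each nonterminal, whose right side is
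empty, a letter, or two nonterminals.

\begin{lemma}\label{certsound}
If $S$ has a certificate, then $S$ is $E_T$-unifiable.
\end{lemma}
\begin{proof}
We work with ground terms modulo $E_T$. We construct an element $a_D$ for
each defined variable $D$, and put
\[
\theta Y=\sum_D\lambda_D(Y)\,a_D
\]
for every variable $Y$. If $Y$ occurs on the right side of the definition
of $D'$, then by (C5) this sum involves only $a_D$ with $D<D'$. We may
therefore take $a_{D'}$, in increasing order of $D'$, to be the value of
that right side under $\theta$. Now $\theta D=a_D$, so $\theta$ satisfies
all definitions. It satisfies $\Gamma$ because every $\lambda_D$ does. In
particular, the group equations and the $\Omega$-equations of $S$ hold, and
$X=\bar X^{\omega_X}$ holds for all $X\in V$.

By (C5), a defined variable on the right side of the definition of $D'$
precedes $D'$. Induction along the order then shows that the value of every
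pure variable is a $*$-tree of terms $g(a)$. For such an element $s$, the
axioms give $\ex(s,0)=s$ and $\ex(\ex(s,v),w)=\ex(s,v+w)$.

Consider a link $X=Y^\omega$, and put $B=\bar X=\bar Y$. Under $\theta$,
\[
X=B^{\omega_X}=B^{\omega_Y\omega}=Y^\omega .
\]
The middle equality follows from (C4) in the rigid case, and from $\Gamma$
and the preceding paragraph in the pure case. So all links hold, including
the $\ex$-equations. A product equation holds because
\[
X=(B_1*B_2)^{\omega_X}=B_1^{\omega_X}*B_2^{\omega_X}=X_1*X_2 .
\]
Finally, $X\ueq g(Y)$ holds because
$X=g(0)^{\omega_X}=g(\langle\omega_X\rangle)=g(Y)$.
\end{proof}

Call a solution of $S$ in $\F$ \emph{proper} if distinct variables have
distinct values and, under (Unit), no variable of $L$ has the value $0$.

\begin{lemma}\label{certcomplete}
If $S$ has a proper solution, then it has a certificate of size polynomial
in the size of $S$.
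\end{lemma}
\begin{proof}
Let $\sigma$ be a proper solution, and let $n$ bound the numbers of
variables and equations. Initially $V$ consists of the variables of $S$,
and the links are the $\ex$-equations. To \emph{add} an element of $\F$
means to take the variable of $V$ with that value, creating one if there is
none. Thus $\sigma$ remains injective on $V$. A variable has the kind of
its value, and its \emph{level} is the number of leaves of its value. Every
link will be true under $\sigma$, so its ends have the same kind and level.
We process the occupied levels in decreasing order, in three steps each.

\emph{Step 1: pure variables.} Let $\sigma X$ be pure, with leftmost leaf
$g(a)$. If $a=0$, make $X$ a sink. Otherwise add $\ex(\sigma X,-a)$, take
it as the sink $\bar X$, and put $\sigma A_X=a$. Exponentiation adds the
same element to the arguments of all leaves. Hence the ends of a pure link
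have the same sink, and the corresponding equation of $\Gamma$ holds under
$\sigma$.

\emph{Step 2: rigid variables.} Call a rigid element $s$ the parent of
$\ex(s,\sigma W)$, for $W\in L$. The leftmost leaf of $\ex(s,\sigma W)$
that is not headed by $g$ has the form $e(\ell,\sigma W)$, so it determines
$W$. Also, the map $\ex(\cdot,\sigma W)$ is injective. Thus an element has
at most one parent, reached by a unique letter. Since $\kappa$ increases
from parent to child, the rigid elements form a rooted forest. The values
of the ends of a link are comparable in this forest.

Consider the graph of links on the rigid variables of the current level. In
each connected component choose $B$ with $\kappa(\sigma B)$ least. Suppose
that $\sigma Y$ is a descendant of $\sigma B$, equality allowed, and that
$X$ is linked to $Y$. Then $\sigma X$ is comparable with $\sigma B$, and by
minimality it is a descendant of $\sigma B$. Hence every $X$ in the
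component satisfies $\sigma X=\sigma(B^{\omega_X})$ for a unique
$\omega_X\in L^*$. Put $\bar X=B$. Uniqueness gives (C4).

\emph{Step 3: products.} For each equation $X\ueq X_1*X_2$ of $S$ with $X$
at this level, $\sigma\bar X$ has the shape of $\sigma X$ and so is a
product. Add its factors as $B_1,B_2$, and define $\bar X=B_1*B_2$. The new
links $X_i=B_i^{\omega_X}$ hold under $\sigma$, since $*$ is injective.
They lie at lower levels and will be processed later.

When all levels are done, give each non-sink its prescribed definition, and
define each remaining pure sink as $g(0)$. The latter definitions need not
be true under $\sigma$, and we will not use their truth. For $X\ueq g(Y)$
in $S$ we have $\sigma\bar X=g(0)$, which is not a product. So (C2) holds,
and $Y=\langle\omega_X\rangle$ holds under $\sigma$. The left side of an
$\Omega$-equation has a rigid value that has no parent and is not a
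product. It is therefore an undefined sink, and we take the equation as its
definition. By injectivity of $\sigma$, no variable receives two different
definitions. This gives (C1)--(C4), and $\sigma$ satisfies $\Gamma$.

The values of the defined variables are distinct atoms. Order these
variables by the rank of their values, breaking ties arbitrarily. Let
$\lambda_D(Y)$ be the coefficient of $\sigma D$ in $\sigma Y$. Then
$\lambda_D$ solves $\Gamma$ and has the required values on defined
variables. If $Y$ occurs on the right side of the definition of $D'$, then
$\sigma Y\sqsubset\sigma D'$ by Lemma~\ref{rank}. So $\lambda_D(Y)=0$ for
$D\ge D'$, and (C5) holds.

It remains to bound the size. Over all levels, Step~3 adds at most $2n$
variables and Step~1 at most $3n$, so $|V|\le6n$. In Step~2, traverse a
spanning tree of each component, starting at its sink. Across a link
$X=Y^\omega$, we obtain either $\omega_X$ as the concatenation
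$\omega_Y\omega$, or $\omega_Y$ as a prefix of $\omega_X$. Here $\omega$ is
a letter or a word from a higher level. So all the words arise from $O(n)$
concatenations and prefix operations.

A concatenation adds one rule and raises the depth of the grammar by at
most one. A prefix of a nonterminal of depth $d$ needs at most $d$ new
rules and has depth at most $d$. Indeed, a prefix of $N_1N_2$ is a prefix
of $N_1$, or is $N_1$ followed by a prefix of $N_2$. The grammar therefore
has depth $O(n)$ and $O(n^2)$ rules.
\end{proof}

\begin{theorem}\label{np}
Let $T$ be the theory of Abelian groups for $\ca$, and let $*$ be free.
General $E_T$-unification is NP-complete. It is NP-hard even without free
symbols.
\end{theorem}
\begin{proof}
Flatten the input. Under (Unit), guess some equations $X\ueq\ex(Y,W)$,
replace each with $W\ueq0$, and identify its $X$ and $Y$. Then guess a
further identification of variables. A unifier of the resulting system
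gives a unifier of the input. If the input is unifiable, the guesses can
follow a solution in $\F$, and the resulting system then has a proper
solution.

By Lemmas~\ref{certsound} and~\ref{certcomplete}, it suffices to guess a
certificate of polynomial size and check it. Equality of words given by
straight-line programs is decidable in polynomial time \cite{Pla}, which
handles (C4). The coefficients of $\Gamma$ come from letter counts, which
are computed in binary from the grammar. Condition (C5) then asks for
integer solutions of polynomially many systems of linear equations. This is
decidable in polynomial time \cite{KB}.

Hardness follows by the usual reduction from positive one-in-three
satisfiability, which is NP-complete \cite{Sch}. For each clause $(X,Y,Z)$
take
\[
g(X)+g(Y)+g(Z)\ueq g(0)+g(0)+g(g(0)).
\]
In $\F$ this forces one of $X,Y,Z$ to be $g(0)$ and the other two to be
$0$. Conversely, any such choice unifies the equation.
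\end{proof}

\section{Undecidability of unification with an Abelian group of
bases}\label{secundec}

Let $\AG(*)$ be the Abelian group axioms for $*$, with an inverse and a
unit $1_*$ that are not in $\Delta$. In this section and the next,
\emph{it is $*$ that is written additively}, so that $0$ stands for $1_*$.
The second axiom of $E$ makes each map $\ex(\cdot,w)$ a group endomorphism.
We will also consider the optional law
\[
\ex(\ex(X,Y),Z)=\ex(X,Y\ca Z). \tag{Comp}
\]

\begin{definition}
Put $X\ca^0Y=X$ and $X\ca^{k+1}Y=(X\ca^kY)\ca Y$. The theory $T$ is
\emph{aperiodic} if the terms $X\ca^kY$, $k\ge0$, are pairwise distinct
modulo $T$.
\end{definition}

The empty theory is aperiodic, as is every theory that holds in the
additive group of integers.

Fix an aperiodic $T$. Let $A$ be the free $T$-algebra on two generators
$\beta,\gamma$, and let $M$ be the free Abelian group with basis
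$\{[a]:a\in A\}$. Both sets are countably infinite. Choose
$o\in A\setminus\{\beta,\gamma\}$, taking $o=1$ if $1\in\Delta$. Choose a
bijection $\iota:M\to A$ with
\[
\iota(0)=o,\qquad \iota([o])=\beta,\qquad \iota(-[o])=\gamma .
\]
Interpret $\Delta$ on $M$ so that $\iota$ is an isomorphism, and put
\[
g(s)=[\iota(s)],\qquad
\ex\Bigl(\sum_a n_a[a],\,w\Bigr)=\sum_a n_a\,[a\ca\iota(w)] .
\]
These definitions make $M$ a model of $E\cup T\cup\AG(*)$. It satisfies
$1_*=1$ if $1\in\Delta$, (Unit) if $T$ proves $X\ca1=X$, and (Comp) if $T$
makes $\ca$ associative.

We use the abbreviations
\[
b=g(0),\qquad c=-g(0),\qquad \delta(s)=\ex(s,b)-s .
\]
In $M$ we have $\iota(b)=\beta$ and $\iota(c)=\gamma$.

\begin{lemma}\label{phi}
There is an additive map $\varphi:M\to\Z[t,t^{-1}]$ such that
$\varphi(\ex(s,b))=t\,\varphi(s)$ for all $s$, $\varphi(g(c))=1$, and each
$\varphi(g(s))$ is either $0$ or an integer power of $t$.
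\end{lemma}
\begin{proof}
If $a\ca^i\beta=\gamma\ca^j\beta$ for some $i,j\ge0$, put
$\varphi([a])=t^{j-i}$. Otherwise put $\varphi([a])=0$. If $(i',j')$ is a
second such pair, then
\[
\gamma\ca^{j+i'}\beta=a\ca^{i+i'}\beta=\gamma\ca^{j'+i}\beta ,
\]
so $j-i=j'-i'$ by aperiodicity. Thus $\varphi$ is well defined. Such a pair
exists for $a$ exactly when one exists for $a\ca\beta$, and
$\varphi([a\ca\beta])=t\,\varphi([a])$. The three properties follow.
\end{proof}

The next lemma is a variant of Lemmas~3.2 and~3.3 of Dong \cite{Dong}. Its
form lets us avoid negative powers of $t$ when we construct unifiers.

\begin{lemma}\label{gadget}
For integers $x,y,u,z$, the Laurent polynomial
\[
q=t^u-t^x-t^y+1-(t-1)(t^z-1)
\]
is divisible by $(t-1)^3$ if and only if $u=x+y$ and $z=xy$. In that case
the quotient lies in $\Z[t]$ if $x,y\ge0$.
\end{lemma}
\begin{proof}
Since $(t-1)^3$ is monic, divisibility in either ring is equivalent to
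$q(1)=q'(1)=q''(1)=0$. We have $q(1)=0$, $q'(1)=u-x-y$, and
\[
q''(1)=u(u-1)-x(x-1)-y(y-1)-2z .
\]
For $u=x+y$ the last expression is $2(xy-z)$.
\end{proof}

\begin{theorem}\label{undec}
Let $T$ be aperiodic. Unification modulo $E\cup T\cup\AG(*)$ is
undecidable. This holds for a single equation with a ground right side, in
which no free symbol and no symbol of $\Delta$ occurs, and in which every
exponent is the ground term $g(1_*)$. It remains true after adding any
identities valid in $M$.
\end{theorem}
\begin{proof}
It is undecidable whether an integer polynomial $P$ has an integer zero
\cite{Mat}. Replace each variable of $P$ with a difference of two
variables. Rewrite the equation as $P_1=P_2$, where both sides are nonzero
polynomials with nonnegative coefficients. Naming subexpressions gives a
system $H$ of constraints of the forms
\[
x=1,\qquad (u,z)=(x+y,\,xy).
\]
If $P$ has an integer zero, then $H$ has a solution in $\mathbb N$. If $H$
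has a solution in $\Z$, then $P$ has an integer zero.

For each variable $x$ of $H$, take a variable $X$ and equation~\eqref{num}.
For the two forms of constraint, take \eqref{one} and \eqref{mul}
respectively. Each equation has its own fresh $Q$.
\begin{align}
g(X)-g(c)&\ueq\delta(Q), \label{num}\\
g(X)&\ueq\ex(g(c),b), \label{one}\\
g(U)-g(X)-g(Y)+g(c)-\delta\bigl(g(Z)-g(c)\bigr)
   &\ueq\delta(\delta(\delta(Q))). \label{mul}
\end{align}

Suppose that $H$ has a solution in $\mathbb N$. The ground terms modulo
$E\cup\AG(*)$ form a $\Z[t]$-module in which $t$ acts as $\ex(\cdot,b)$.
Put $X=c\ca^xb$. The first axiom of $E$ gives $g(X)=t^xg(c)$, so
\eqref{one} holds when $x=1$. Equation~\eqref{num} is solved by
$Q=(1+t+\dots+t^{x-1})\,g(c)$. By Lemma~\ref{gadget}, equation~\eqref{mul}
is solved by $Q=\bigl(q/(t-1)^3\bigr)g(c)$.

Conversely, suppose that the equations have a solution in $M$, and apply
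$\varphi$. By \eqref{num}, $t-1$ divides $\varphi(g(X))-1$. So
$\varphi(g(X))\ne0$, and hence $\varphi(g(X))=t^x$ for an integer $x$.
Equation~\eqref{one} gives $x=1$. Equation~\eqref{mul} and
Lemma~\ref{gadget} give $u=x+y$ and $z=xy$. Thus $H$ has a solution in
$\Z$.

Finally, write the system as $s_1\ueq0,\dots,s_k\ueq0$ and replace it with
\[
g(s_1)+\dots+g(s_k)\ueq k\cdot g(0).
\]
Every unifier of the system unifies this equation. In $M$ the left side is
a sum of $k$ basis elements. Equality forces each of them to be $[o]$, so
each $s_i$ is $0$. Therefore, modulo any theory that contains
$E\cup\AG(*)$ and holds in $M$, this equation is unifiable exactly when $P$
has an integer zero.
\end{proof}

Taking $T$ empty settles the case in which only $*$ is a group operator.
Taking Abelian groups for $T$, and adding $1_*=1$ and (Unit), gives the
theory $\mathcal E_1$ of \cite{KMN}.

\section{Decidability of unification with a torsion law for the
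bases}\label{sectorsion}

Fix $n\ge2$. Let $\AG_n(*)$ be $\AG(*)$ together with the law $nX=0$, and
put $R=\Z/n\Z$. Exclusive-or is the case $n=2$. We consider
$E\cup\AG_n(*)$, with $\ca$ free.

Apply Definition~\ref{free} to obtain
$\M=\F(\AG_n(*),\Omega\cup\{g,e,\ca\})$. This is the free $R$-module on its
atoms. Put $\ex(g(s),w)=g(s\ca w)$, put $\ex(u,w)=e(u,w)$ for every other
atom $u$, and extend linearly in the first argument. Then $\M$ is a model
of the theory.

The \emph{depth} of an atom is one more than the greatest depth of its
arguments. The depth of any element is the greatest depth of an atom in its
support. Empty maxima are again $0$. For an atom $u$, the atom $\ex(u,w)$
is deeper than both $u$ and $w$.

Let $S$ be flat, and now let $L$ be the set of all its variables. For
$\omega=W_1\cdots W_r\in L^*$ we keep the notation $X^\omega$, and we write
$X\ca\omega$ for $(\cdots(X\ca W_1)\cdots)\ca W_r$. Let $R\langle L\rangle$
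be the ring of polynomials in the noncommuting letters $L$. Once the
letters have values in a model, that model is a right
$R\langle L\rangle$-module, with $s\cdot\omega=s^\omega$.

\begin{definition}
A \emph{scheme} for $S$ consists of a linearly ordered set $V\supseteq L$
of at most $3|L|$ variables and two maps $X\mapsto\bar X$ and
$X\mapsto G_X$ from $L$ to $V$. Its \emph{definitions} are the
$\Omega$-equations of $S$ together with
\[
G_X=g(\bar X)\quad(X\in L),\qquad
X=\bar X\ca\omega_X\quad(X\in L,\ \bar X\ne X),
\]
where the $\omega_X$ are unknown words. No variable may have two different
definitions.

A \emph{solution} of the scheme consists of words $\omega_X\in L^*$ for
$X\in L$, and polynomials $\lambda_D(Y)\in R\langle L\rangle$ for defined
$D$ and $Y\in V$, subject to the following conditions.
\begin{enumerate}
\item[(D1)] If $\bar X=X$, then $\omega_X$ is empty. For $X\ueq Y\ca W$ in
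$S$, we have $\bar X=\bar Y$ and $\omega_X=\omega_YW$.
\item[(D2)] Each $\lambda_D$ satisfies the group equations of $S$, and
$\lambda_D(X)=\lambda_D(Y)W$ for $X\ueq\ex(Y,W)$ in $S$.
\item[(D3)] For $X\ueq g(Y)$ in $S$, the polynomial $\lambda_D(X)$ is the
monomial $\omega_Y$ if $D=G_Y$, and is $0$ otherwise.
\item[(D4)] If $Y$ is defined, then $\lambda_D(Y)$ is $1$ for $D=Y$ and $0$
otherwise. Every variable on the right side of the definition of $Y$,
including the letters of a word there, precedes $Y$.
\item[(D5)] If $Y$ is undefined and $\lambda_D(Y)\ne0$, then $D$ and all
letters occurring in $\lambda_D(Y)$ precede $Y$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{scheme}
If some scheme for $S$ has a solution, then $S$ is unifiable. If $S$ has an
injective solution in $\M$, then some scheme has a solution.
\end{lemma}
\begin{proof}
Given a solution of a scheme, construct a ground substitution $\theta$
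along the order. For a defined variable use its definition. For an
undefined variable use
\[
\theta Y=\sum_D\theta D\cdot\lambda_D(Y).
\]
By (D4) and (D5), each step uses only earlier values. By (D4), the
displayed formula holds for defined variables as well. The
$\Omega$-equations hold by construction, the $\ca$-equations by (D1), and
the group equations and $\ex$-equations by (D2). For $X\ueq g(Y)$,
condition (D3) gives, under $\theta$,
\[
X=g(\bar Y)^{\omega_Y}=g(\bar Y\ca\omega_Y)=g(Y).
\]

Now let $\sigma$ be an injective solution in $\M$, and give each letter its
value under $\sigma$. On atoms, the maps $u\mapsto\ex(u,\sigma W)$ for
$W\in L$ are injective, have disjoint images, and increase depth. Call an
atom outside all these images a \emph{root}. Every atom is uniquely
$r^\omega$ with $r$ a root and $\omega\in L^*$. So $\M$ is a free right
$R\langle L\rangle$-module with the roots as a basis.

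For each $X\in L$ there is a unique way to write $\sigma X=z\ca\omega_X$
such that $\omega_X\in L^*$ and $z$ is not of the form $z'\ca\sigma W$ with
$W\in L$. The atom $g(z)$ is a root. Let $\bar X$ and $G_X$ be variables
with the values $z$ and $g(z)$, creating a variable only if its value is
not yet named. Then $\sigma$ is injective on $V$ and satisfies all
definitions, so no variable has two different definitions. Uniqueness of
the decomposition gives (D1).

Atoms headed by $\ca$ or by a symbol of $\Omega$ are roots. Hence the
defined variables have distinct roots as values. Let $\lambda_D(Y)$ be the
coordinate of $\sigma Y$ at $\sigma D$. This gives (D2) and the first part
of (D4). It gives (D3) because $g(\sigma Y)=(\sigma G_Y)^{\omega_Y}$.

Order $V$ by the depth of the values, putting defined variables before
undefined ones of the same depth. The rest of (D4) follows. If $\omega$ has
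a nonzero coefficient in $\lambda_D(Y)$, then $(\sigma D)^\omega$ is in the
support of $\sigma Y$. So $\sigma D$ is no deeper than $\sigma Y$, and the
letters of $\omega$ have values of smaller depth than $\sigma Y$. This
gives (D5).
\end{proof}

\begin{theorem}\label{torsion}
For every $n\ge2$, general unification modulo $E\cup\AG_n(*)$, with $\ca$
free, is decidable.
\end{theorem}
\begin{proof}
Try all identifications of variables of the flat input, and all of the
finitely many schemes for each resulting system. By Lemma~\ref{scheme}, the
input is unifiable exactly when one of these schemes has a solution.

The weak monadic second-order theory of $L^*$ with the successor functions
$\omega\mapsto\omega W$ is decidable, uniformly in the finite set $L$
\cite{Don,TW}. This logic quantifies over words and finite sets of words.
Represent a polynomial by $n-1$ disjoint finite sets, one for each nonzero
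coefficient. Addition and negation are then finite case distinctions at
each word. Right multiplication by a letter takes the image under a
successor function, and a monomial corresponds to a singleton. The prefix
order is definable, so the occurrence of a given letter in a word is
definable. Thus the existence of a solution of (D1)--(D5) is expressed by a
sentence of this logic.
\end{proof}

The last step follows the idea of Baader and Narendran \cite{BN}, who solve
linear equations over finite languages with tree automata. The torsion law
does not help when the exponents form a group. The argument of \cite{KMN}
carries over, and we include it for completeness.

\begin{proposition}\label{two}
Let $n\ge2$, and let $T$ be the theory of Abelian groups for $\ca$.
Unification with free constants modulo $E\cup T\cup\AG_n(*)$ is
undecidable.
\end{proposition}
\begin{proof}
Build $M$ as in Section~\ref{secundec}, with coefficients in $R$ and an
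arbitrary bijection $\iota$. Interpret two free constants $b,c$ as
$\iota^{-1}(\beta),\iota^{-1}(\gamma)$. In this proof, powers refer to
$\ca$. Consider the equation
\[
g(Y)-g(1)\ueq\ex(Q,X)-Q
\]
with $Q$ fresh. If $Y=X^k$ with $k\ge0$, it is unified by
$Q=\sum_{0\le i<k}g(X^i)$. Conversely, map a solution in $M$ to the group
ring over $R$ of $A/\langle\iota(X)\rangle$. The right side vanishes, so
$Y$ is an integer power of $X$.

With such equations we require $X=b^x$, $Y=b^y$, $Z=b^z$ and $X'=c^{x'}$
for integers $x,y,z,x'$. Then $X\ca X'$ is a power of $b\ca c$ exactly when
$x=x'$. Given this, $Z\ca X'$ is a power of $Y\ca c$ exactly when $z=xy$.
Addition is expressed by $\ca$. We can therefore encode the system $H$ from
the proof of Theorem~\ref{undec}. A solution of $H$ in $\mathbb N$ gives a
unifier, and a unifier gives a solution of $H$ in $\Z$.
\end{proof}

\section{Extension and Limitations}

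The law (Comp) is used to model Diffie--Hellman key agreement and is among
the laws studied in \cite{EMKN}. It can be added to our decidability
theorem for a free base operator.

\begin{proposition}\label{comp}
Suppose that $T$ makes $\ca$ associative and, if (Unit) is present, makes
$1$ a two-sided unit. Then Theorem~\ref{transfer} also holds for $E_T$
extended with (Comp).
\end{proposition}
\begin{proof}
Classify the leaves of $\F$ by recursion on the stages of
Definition~\ref{free}. A \emph{power} is a leaf $e(r,a)$ in which $r$ is a
plain leaf and, under (Unit), $a\ne1$. A leaf is \emph{plain} if it is
neither a power nor of the form $g(a)$. Change the definition of $\ex$ on
powers only, by putting $\ex(e(r,a),w)=\ex(r,a\ca w)$.

On a plain leaf, (Comp) holds by this definition, or by $1\ca w=w$ if
(Unit) applies to the inner exponent. On powers and on leaves $g(a)$ it
then follows from associativity. Lemma~\ref{model} remains true.

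Add a rule that replaces $X\ueq\ex_k(Y,W)$ with $Y\ueq e(Z,Z')$ and
$X\ueq e(Z,Z'\ca W)$. Under (Unit), add another that replaces it with
$Y\ueq e(X,Z')$ and $Z'\ca W\ueq1$. Here $Z,Z'$ are fresh. These rules are
sound, cover the new case for leaves, and do not contain $*$. The proofs of
Lemmas~\ref{sound} and~\ref{complete} and of Theorem~\ref{transfer} now
apply as before.
\end{proof}

Table~\ref{summary} collects the results for free and Abelian group
operators. Two neighbouring theories without $g$ are worth comparing.
Elementary unification modulo the second axiom of $E$ alone is decidable
\cite{TA}, even in polynomial time \cite{MMN}. That axiom together with
$\AG(*)$ and $\ex(X,1_*)=X$ also has decidable unification \cite{KNW}. In
Theorem~\ref{undec}, the extra strength comes from $g$, whose values supply
the monomials needed for Dong's encoding.

\begin{table}[ht]
\centering
\begin{tabular}{|l|p{4.6cm}|p{6.4cm}|}
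\hline
Laws for $*$ & $\ca$ free & $\ca$ an Abelian group operator\\ \hline
none & decidable \cite{KMN} & NP-complete (Theorem~\ref{np})\\ \hline
$\AG_n$, $n\ge2$ & decidable (Theorem~\ref{torsion}) &
undecidable (Proposition~\ref{two}, by the method of \cite{KMN})\\ \hline
$\AG$ & undecidable (Theorem~\ref{undec}) &
undecidable \cite{KMN}, even for one matching equation without free
constants (Theorem~\ref{undec})\\ \hline
\end{tabular}
\caption{Unification modulo $E$ with laws for the two multiplications.}
\label{summary}
\end{table}

Our algorithms decide unifiability and do not compute complete sets of
unifiers. Algorithm~1 may pass problems of exponential size to the
procedure for $T$. We have not determined the complexity in
Theorem~\ref{torsion} or Proposition~\ref{comp}. Theorem~\ref{transfer}
allows further operators on exponents, such as addition, but their axioms
must not mention $\ex$, $g$ or $*$. Finally, we have not classified the
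theories in which $*$ is a group operator and $T$ is not aperiodic.

\begin{thebibliography}{99}

\bibitem{BN} F.~Baader and P.~Narendran. Unification of concept terms in
description logics. \emph{J. Symbolic Computation} 31 (2001), 277--305.

\bibitem{BS} F.~Baader and K.~U. Schulz. Unification in the union of
disjoint equational theories: combining decision procedures. \emph{J.
Symbolic Computation} 21 (1996), 211--243.

\bibitem{BSn} F.~Baader and W.~Snyder. Unification theory. In
\emph{Handbook of Automated Reasoning}, Elsevier and MIT Press, 2001.

\bibitem{Don} J.~Doner. Tree acceptors and some of their applications.
\emph{J. Computer and System Sciences} 4 (1970), 406--451.

\bibitem{Dong} R.~Dong. Linear equations with monomial constraints and
decision problems in abelian-by-cyclic groups. arXiv:2406.08480, 2024.

\bibitem{EKMNR} S.~Erbatur, D.~Kapur, A.~M. Marshall, P.~Narendran and
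C.~Ringeissen. Hierarchical combination. In \emph{Proc. CADE-24}, 2013.

\bibitem{EMKN} S.~Erbatur, A.~M. Marshall, D.~Kapur and P.~Narendran.
Unification over distributive exponentiation (sub)theories. \emph{J.
Automata, Languages and Combinatorics} 16 (2011), 109--140.

\bibitem{GSB} S.~Giampietro, R.~Sasse and D.~Basin. Beyond the finite
variant property: extending symbolic Diffie--Hellman group models.
arXiv:2601.21910, 2026.

\bibitem{KB} R.~Kannan and A.~Bachem. Polynomial algorithms for computing
the Smith and Hermite normal forms of an integer matrix. \emph{SIAM J.
Computing} 8 (1979), 499--507.

\bibitem{KMN} D.~Kapur, A.~Marshall and P.~Narendran. Unification modulo a
partial theory of exponentiation. In \emph{Proc. UNIF 2010}.
arXiv:1012.4891.

\bibitem{KNW} D.~Kapur, P.~Narendran and L.~Wang. An E-unification
algorithm for analyzing protocols that use modular exponentiation. In
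\emph{Proc. RTA 2003}.

\bibitem{MMN} A.~M. Marshall, C.~Meadows and P.~Narendran. On unification
modulo one-sided distributivity: algorithms, variants and asymmetry.
\emph{Logical Methods in Computer Science} 11(2:11) (2015), 1--39.

\bibitem{Mat} Yu.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press,
1993.

\bibitem{Pla} W.~Plandowski. Testing equivalence of morphisms on
context-free languages. In \emph{Proc. ESA 1994}.

\bibitem{Sch} T.~J. Schaefer. The complexity of satisfiability problems. In
\emph{Proc. STOC 1978}.

\bibitem{TW} J.~W. Thatcher and J.~B. Wright. Generalized finite automata
theory with an application to a decision problem of second-order logic.
\emph{Mathematical Systems Theory} 2 (1968), 57--81.

\bibitem{TA} E.~Tid\'en and S.~Arnborg. Unification problems with one-sided
distributivity. \emph{J. Symbolic Computation} 3 (1987), 183--202.

\end{thebibliography}

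\end{document}
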